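# Single-machine Scheduling with Release Dates, Due Dates and Two Job Families: How Much Can Setup Jobs Achieve?

Claude

*Autonomous unpublished manuscript*

We study lower bounds on the maximum lateness of $n$ jobs with release dates, due dates, and family setup times on a single machine. Without setups, the preemptive bound misses the optimum by less than the largest processing time $p_{\max}$. Schutten, Van de Velde and Zijm (1996) adapt this bound by adding *setup jobs*. We ask whether setup jobs can restore its accuracy when there are only two families. Unless P = NP, no polynomial-time derivation of setup jobs can. For two families with unit processing and setup times, ignoring the setups gives an error of at most $4\sqrt n+2$, whereas guaranteeing an error of at most $n^{1/2-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$. We then determine the price of accuracy. For two families and schedules with at most $K$ setups, we compute in $n^{O(\sqrt K)}$ time a lower bound and a schedule whose values differ by at most $5p_{\max}$. For unit processing times, we compute the optimum. Under the Exponential Time Hypothesis, no $f(K)\,n^{o(\sqrt K)}$ algorithm gives either guarantee.

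*(Scheduling; Maximum Lateness; Family Setup Times; Setup Jobs; Computational Complexity; Planar Separators)*

## 1. Introduction

A machine that alternates between two materials presents the conflict between batching and timely delivery in its simplest form. Schutten, Van de Velde and Zijm (1996) describe such a case: in a printed circuit board plant, large setups arise from changing between teflon and epoxy. Their method, which handles any number of families, identifies unavoidable setups and represents them by *setup jobs*. It then discards the remaining setups and applies the preemptive bound of Horn (1974). On the test instances that they solved, the setup jobs close about half of the gap between Horn's bound and the optimum.

When there are no setups, this gap is smaller than the largest processing time $p_{\max}$ (Carlier 1982). It is natural to ask whether a good enough derivation of setup jobs brings back a guarantee of this kind. Two families would seem the most favorable case, because the setups then alternate and their order is known in advance.

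The problem is as follows. Job $J_j$ $(j=1,\dots,n)$ has a processing time $p_j\ge1$, a release date $r_j\ge0$, and a due date $d_j$, and belongs to family 1 or family 2. The machine is available from time 0 and processes one job at a time, without interruption. A *batch* is a maximal sequence of consecutive jobs of one family. Each batch of family $i$ is preceded by a setup of length $s_i\ge 0$, which may be performed before the jobs are released. All data are integers.

If $J_j$ is completed at time $C_j$, the maximum lateness is $L_{\max}=\max_j(C_j-d_j)$. Let $L^*$ be its minimum, and let $L_K^*$ be its minimum over the schedules with at most $K$ setups. We assume $n,K\ge2$; note that $L^*=L^*_n$. Running times count arithmetic operations.

The known hardness results do not answer our question. Those of Bruno and Downey (1978) and Cheng, Ng and Yuan (2003) use an unbounded number of families. With equal release dates, the problem is polynomially solvable for any fixed number of families (Monma and Potts 1989, Ghosh and Gupta 1997). Hardness for one family (Lenstra, Rinnooy Kan and Brucker 1977, Elffers and De Weerdt 2014) needs unequal processing times and disappears if an error of $p_{\max}$ is allowed.

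Some close relatives of the two-family problem are in fact polynomially solvable. Baptiste (2006) minimizes the number of idle periods for unit jobs with release dates and deadlines. Gafarov, Dolgui and Lazarev (2015) solve several special cases with two families of equal-length jobs. For two families of unit jobs with arbitrary dates, we know of no earlier hardness proof and of no subexponential algorithm. Dynamic programming over subsets takes $2^n n^{O(1)}$ time.

In §2, we show that the answer is negative, even for unit processing and setup times. Ignoring the setups then gives an error of $O(\sqrt n)$. Unless P = NP, no polynomial-time bound of any kind improves the exponent $1/2$.

In §3, we show that for two families an error of $5p_{\max}$ in $L_K^*$ is attainable in $n^{O(\sqrt K)}$ time, whatever the processing and setup times. For unit jobs the method is exact. Taking $K=n$ gives the same guarantees for $L^*$ in $2^{O(\sqrt n\log n)}$ time. The construction of §2 also shows that the exponent $\sqrt K$ is best possible, up to a constant factor, under the Exponential Time Hypothesis (ETH).

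The key to the algorithm is that the feasibility conditions of the two families can be drawn on opposite sides of the time axis. This gives a planar certificate, which we cut into $O(K)$ simple pieces. Guessing a planar separator of an unknown solution is an established technique; see in particular Marx and Pilipczuk (2022). We conclude in §4.

## 2. Limits of the Setup Jobs

Throughout this section, there are two families, and all processing and setup times equal 1. In §2.1, we analyze the bound without setup jobs and state the problem from which we reduce. We construct our instances in §2.2 and analyze them in §2.3.

### 2.1. Preliminaries

Let $lb_0$ be the optimal value when the setups are ignored. Its error follows from the familiar lot-sizing trade-off.

**THEOREM 1.** *For two families with unit processing and setup times, $lb_0\le L^*\le lb_0+4\sqrt n+2$.*

**PROOF.** The first inequality is clear. Take an optimal schedule without setups and with integral start times. Let $E=\lceil\sqrt n\,\rceil\ge2$, and let group $l$ consist of the $w_l\le E$ jobs that start in $[lE,(l+1)E)$.

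Process the groups in order, each family by family, starting group $l$ as soon as possible from time $(l+1)E$ onwards. Group $l$ takes at most $w_l+2\le E+2w_l/E$ time, since $(E-w_l)(E-2)\ge0$. By induction, it is completed by time $(l+2)E+(2/E)\sum_{l'\le l}w_{l'}$. No job is delayed by more than $2E+2n/E\le4\sqrt n+2$. □

An instance of *Grid Tiling with* $\le$ consists of a $k\times k$ array of cells, with a nonempty set $S_{ij}\subseteq\{1,\dots,N\}^2$ for the cell in row $i$ and column $j$. A solution selects pairs $(\alpha_{ij},\beta_{ij})\in S_{ij}$ such that
$$\alpha_{ij}\le\alpha_{i+1,j}\quad\text{and}\quad\beta_{ij}\le\beta_{i,j+1}$$
whenever these cells exist. This problem is W[1]-hard with parameter $k$. Under ETH, it has no $f(k)N^{o(k)}$ algorithm for any computable $f$ (Marx and Sidiropoulos 2014; see Cygan et al. 2015, §14.4). The underlying reduction from Clique is polynomial, so the problem is also NP-hard with $N$ in unary. We may assume $k,N\ge2$.

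### 2.2. Constructing the Instances

We first work on a coarse time scale, on which setups take no time. Put
$$Z=N^2,\qquad \mu=N^3,\qquad W=8N^4.$$
Arrange the cells along the time axis row by row, with the odd rows in increasing and the even rows in decreasing column order. Each cell receives an interval of length $8W$, with equally spaced points $x_0<x_1<\dots<x_8$ from its start to its end. We suppress the cell in the notation.

List the pairs of a cell as *options* $(\alpha(z),\beta(z))$, $z=1,\dots,Z$, with $\alpha(z)$ nondecreasing and with repetitions if necessary. Define
$$g(z)=Nz+2\mu\,\alpha(z),$$
$$f_1=f_8=0,\qquad f_4=f_5=\alpha,\qquad f_2=f_3=f_6=f_7=\pm\beta,$$
where the sign is positive in odd rows and negative in even rows. The *switching times* of option $z$ are
$$\tau_h(z)=x_{h-1}+W/2+g(z)+f_h(z),\qquad h=1,\dots,8.$$
We have $|g+f_h|\le3N^4$. Moreover, $g$ increases by at least $N$ in each step, while $f_h$ varies by at most $N-1$. Hence
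$$x_{h-1}+1<\tau_h(z)<x_h-1,\qquad \tau_h(z+1)\ge\tau_h(z)+1.\tag{1}$$

The *pattern* of option $z$ gives the machine to family 2 at $x_0$ and changes family at each switching time. The three intervals of family 2 between $\tau_1(z)$ and $\tau_8(z)$ have length $W$, and $\tau_8(z)-\tau_1(z)=7W$. Each family therefore receives half of the cell.

Suppose that an option has been chosen in every cell. Let $e(x)$ be the time given to family 1 before $x$, minus $x/2$. Direct calculation gives
$$e(x_0)=e(x_8)=0,\qquad e(x_1)=e(x_7)=-g(z),\qquad e(x_h)=f_h(z)\quad(h=2,4,6).\tag{2}$$

We now introduce *windows*, each with a family and a *quota*. The quota is half the length of the window, except in (e).

- (a) The whole interval of length $8Wk^2$ is a window for each family.
- (b) In each cell, $[x_1,x_7]$ is a window for family 2.
- (c) For consecutive cells of one row, family 1 has a window from $x_6$ of the earlier cell to $x_2$ of the later one.
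- (d) For odd $i$, family 1 has a window from $x_4$ of cell $(i,j)$ to $x_4$ of cell $(i+1,j)$.
- (e) For even $i$, family 2 has a window from $x_7$ of cell $(i,j)$ to $x_1$ of cell $(i+1,j)$. Its quota is half its length minus $\mu$.

A quota is *met* if the family receives at least that much time in the window.

**OBSERVATION 1.** *The patterns meet all quotas if and only if the chosen options solve the Grid Tiling instance.*

**PROOF.** In $[x,x']$, family 1 receives $(x'-x)/2+e(x')-e(x)$, and family 2 receives the rest. By (2), the quotas in (a) and (b) are always met. Let primes refer to the later cell. Then (c) requires $\pm\beta'\ge\pm\beta$, which is the row condition, and (d) requires $\alpha'\ge\alpha$. Finally, (e) requires $g'-g\ge-\mu$. As $N|z'-z|<\mu$, this is again equivalent to $\alpha'\ge\alpha$. □

Consecutive rows run in opposite directions. Any two windows of one family are therefore nested or have disjoint interiors. Their left endpoints are distinct multiples of $W$.

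For each window, we create a *long job* of its family, with the window's endpoints as release date and due date. Its length is the quota minus the quotas of the maximal windows of the same family properly contained in it. This length is an integer and is at least $W/2-\mu>0$. The quota of a window is thus the total length of the long jobs of its family whose windows lie inside it.

We also create short jobs, called *probes*, in each cell.

- For $h=1,\dots,8$, the family that stops at switch $h$ has a probe with the one-point window $\{\tau_h(1)\}$. The other family has a probe with window $\{\tau_h(Z)\}$.
- For $h=1,\dots,7$ and $z=1,\dots,Z-1$, the family that stops at switch $h$ has a probe with window $[\tau_h(z+1),\tau_{h+1}(z)]$.

Finally, place $R$ copies of this construction one after another. They fill $[0,H]$, where $H=8Wk^2R$ is also the total length of the long jobs. There are $V=(7Z+9)k^2R$ probes. Put
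$$K=8k^2R+1,\qquad\lambda=K+V+R,\qquad\Delta=30k^4\lambda.$$
Multiply all dates and the lengths of the long jobs by $\Delta$. Split each long job into unit jobs with the same dates and family, and give the probes and the setups length 1. The resulting instance has
$$n=\Delta H+V\le DR^2\tag{3}$$
jobs, where $D$ is a polynomial in $k$ and $N$.

### 2.3. Analyzing the Instances

**LEMMA 1.** *If the Grid Tiling instance has a solution, then $L_K^*\le K+V$.*

**PROOF.** Use the patterns of the solution in every copy. They divide $[0,H]$ into $K$ closed intervals of alternating families. By Observation 1, we can place the long jobs in unit slots of their own families within their windows, treating inner windows first.

The window of each probe contains an integral point of an interval of its family. For the one-point probes, this follows from (1). For the probe with window $[\tau_h(z+1),\tau_{h+1}(z)]$, let $z^*$ be the chosen option. Take $\tau_h(z^*)$ if $z^*>z$, and $\tau_{h+1}(z^*)$ otherwise.

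Scale by $\Delta$, insert each probe into its interval at that point, and insert a setup before each interval. Each of these $K+V$ insertions delays the subsequent work by one unit. All release dates are respected, and no lateness exceeds $K+V$. □

**LEMMA 2.** *If some schedule, even a preemptive one, has $L_{\max}<K+V+R$, then the Grid Tiling instance has a solution.*

**PROOF.** No due date exceeds $\Delta H$. The schedule therefore spends less than $\lambda$ time on probes, setups, and idling before it ends. In particular, it has fewer than $K+R$ setups.

Define the *clock value* at time $t$ as the amount of work done on long jobs before $t$, divided by $\Delta$. Put $\delta=\lambda/\Delta=1/(30k^4)$. The clock value lies between $t/\Delta-\delta$ and $t/\Delta$. Hence a job with coarse window $[x,x']$ is processed only at clock values in $[x-\delta,x'+\delta]$. From now on, we measure time by this clock.

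There are fewer than $(8k^2+1)R$ changes of family. Fix a copy with at most $8k^2$ changes in its interior. In each cell, the two one-point probes of switch $h$ force a change, in the same direction as in the patterns, at some clock value
$$t_h\in[\tau_h(1)-\delta,\ \tau_h(Z)+\delta].\tag{4}$$
By (1), these $8k^2$ ranges are disjoint. The copy therefore has no other changes in its interior.

Consider one cell, and let $z_h$ be the largest $z$ with $\tau_h(z)-\delta\le t_h$. We claim that
$$t_{h+1}\le\tau_{h+1}(z_h)+\delta\qquad(h=1,\dots,7).\tag{5}$$
If $z_h=Z$, this follows from (4). Otherwise, the probe with window $[\tau_h(z_h+1),\tau_{h+1}(z_h)]$ is processed at a clock value larger than $t_h$. Its family stops at change $h$, so it must wait for change $h+1$. This proves (5).

By (1) and (5), we have $z_1\ge z_2\ge\dots\ge z_7$. Consequently,
$$t_8-t_1\le7W+g(z_7)-g(z_1)+2\delta\le7W+2\delta.\tag{6}$$

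Within the cell, family 1 is processed only in $[t_1,t_8]$. This interval contains $[x_1-\delta,x_7+\delta]$, and hence all $3W$ units of the long job from (b). Family 1 thus receives at most $t_8-t_1-3W$ in the cell. By (a), it receives at least $4Wk^2-2\delta$ in the copy. Applying (6) to the other $k^2-1$ cells, we find that in every cell
$$t_8-t_1\ge7W-2k^2\delta.\tag{7}$$

Inequalities (6) and (7) give $g(z_1)-g(z_7)<1$. Therefore $z_1,\dots,z_7$ have a common value $z$, which we choose as the option of the cell. We now have $t_h\ge\tau_h(z)-\delta$ for $h\le7$ and $t_h\le\tau_h(z)+\delta$ for $h\ge2$. Together with (7), this yields
$$|t_h-\tau_h(z)|\le3k^2\delta\qquad(h=1,\dots,8).$$

In the copy, the schedule and the chosen patterns thus differ on a set of length at most $24k^4\delta$. The schedule falls short of any quota by at most $2\delta$. The patterns therefore fall short by at most $(24k^4+2)\delta<1$. Since quotas and switching times are integers, the patterns meet all quotas, and Observation 1 applies. □

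**THEOREM 2.** *For two families with unit processing and setup times, minimizing $L_{\max}$ is strongly NP-hard. For every fixed $\varepsilon>0$, it is NP-hard to compute a number within $n^{1/2-\varepsilon}$ of $L^*$. Both statements also hold with preemption.*

**PROOF.** We may assume $\varepsilon<1/2$. Take $R=\lceil(3\sqrt D)^{1/(2\varepsilon)}\rceil$. The instance has polynomial size and polynomially bounded data. By (3),
$$n^{1/2-\varepsilon}\le\sqrt D\,R^{1-2\varepsilon}\le R/3.$$
An estimate with this error distinguishes $L^*\le K+V$ from $L^*\ge K+V+R$. By Lemmas 1 and 2, it decides the Grid Tiling instance. □

Theorem 2 applies to every polynomial-time rule for deriving setup jobs, followed by any polynomial-time bound for the modified instance.

**THEOREM 3.** *Let $\gamma\ge0$ be a constant. For two families with unit processing and setup times, computing a number within $\gamma$ of $L_K^*$ is W[1]-hard with parameter $K$. Under ETH, it cannot be done in $f(K)\,n^{o(\sqrt K)}$ time for any computable $f$.*

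**PROOF.** Take $R=2\lceil\gamma\rceil+1$. Then $K=\Theta(k^2)$, and $n$ is polynomial in $k$ and $N$. By Lemmas 1 and 2, the estimate decides the Grid Tiling instance. □

It is easy to discover the setups in these instances. Every schedule with $L_{\max}\le K+V$ has exactly $K$ of them: the initial one, and one in each range (4). Their number, families, and order, as well as disjoint time windows for them, can all be read from the data. The hardness lies in choosing their positions within these windows.

## 3. An Accurate Lower Bound

Trying all positions of $K$ setups takes $n^{O(K)}$ time for unit jobs. In §§3.1–3.3, we reduce the exponent to $O(\sqrt K)$ for two families of unit jobs with arbitrary setup times. In §3.4, we admit arbitrary processing times.

### 3.1. Preliminaries

We may assume that each job starts as early as its position in the sequence allows. Every start time then has the form
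$$r+l_0+l_1s_1+l_2s_2,\qquad r\in\{0,r_1,\dots,r_n\},\quad l_0,l_1,l_2\in\{0,\dots,n\}.$$
Let $\theta_1<\dots<\theta_T$ be these numbers, so that $T\le(n+1)^4$. *Slot* $t$ is the interval $[\theta_t,\theta_t+1)$.

The value $L_K^*$ is among the numbers $\theta_t+1-d_j$. Fix one such trial value $L$. The slots in which $J_j$ is released and has lateness at most $L$ form a range $b_j<t\le c_j$. If some range is empty, we reject $L$. We do not need the due dates to be integral.

A *plan* assigns each slot to family 1, to family 2, or to neither. An assigned slot *opens a batch* if it is the first assigned slot, or if the preceding assigned slot belongs to the other family. We require that at most $K$ slots open a batch. Also, a slot that opens a batch of family $i$ must start at least $s_i$ after the end of the preceding assigned slot, or after time 0 if there is none.

For a fixed family, which we suppress in the notation, let $a(t)$ be the number of its slots among the first $t$. For $0\le x\le y\le T$, let $Q(x,y)$ be the number of its jobs with $b_j<x$ and $c_j\le y$. By Hall's theorem, its jobs fit into its slots if and only if
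$$a(y)-a(x)\ge Q(y,y)-Q(x,y)\qquad(0\le x\le y\le T).\tag{8}$$
A plan is *feasible* if (8) holds for both families. A feasible plan yields, by matching, a schedule with at most $K$ setups and $L_{\max}\le L$.

Conversely, given such a schedule, assign to each batch all slots from its first job to its last. The resulting plan is feasible. Moreover, $\{0,\dots,T\}$ splits into $M\le2K+2$ intervals, called *runs*: the singleton $\{0\}$, and intervals of slots on which the assignment is constant.

### 3.2. Deriving a Planar Certificate

We define a graph $G$. It contains a path $v_0,\dots,v_T$. For each family, it contains a triangular grid with vertices $(x,y)$, $0\le x\le y\le T$, and edges between horizontal and vertical neighbors. Vertex $v_t$ is joined to $(t,t)$ in both grids.

The graph is planar. To see this, draw $v_t$ at the point $(t,t)$, and draw $(x,y)$ at $(x,y+1)$ for family 1 and at $(y+1,x)$ for family 2.

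We label $v_t$ with the *state* of a plan after slot $t$. The state consists of the two values $a(t)$, the number of batches opened, and the last assigned slot with its family. There are polynomially many states. The edge $v_{t-1}v_t$ requires that its second state arise from its first by a permitted decision for slot $t$. For $t=1$, it also requires that the first state be that of the empty plan.

Each grid vertex is labeled with an integer $\psi(x,y)$. The remaining edges require
$$\psi(t,t)+Q(t,t)=a(t),\tag{9}$$
$$\psi(x,y)\le\psi(x+1,y),\tag{10}$$
$$\psi(x,y)+Q(x,y)\le\psi(x,y+1)+Q(x,y+1).\tag{11}$$
A labeling is *valid* if it satisfies the requirements of all edges.

**OBSERVATION 2.** *A valid labeling describes a feasible plan.*

**PROOF.** Moving from $(x,x)$ up to $(x,y)$ and then right to $(y,y)$ gives
$$a(x)\le\psi(x,y)+Q(x,y)\le\psi(y,y)+Q(x,y)=a(y)-Q(y,y)+Q(x,y).$$
This is (8). □

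A *tile* is a connected set of vertices together with labels for them. The next lemma is the heart of the algorithm.

**LEMMA 3.** *We can construct in polynomial time a list $\mathcal T$ of tiles with the following property. If $L_K^*\le L$, then some valid labeling can be partitioned into at most $22K+22$ tiles from $\mathcal T$.*

**PROOF.** Take a feasible plan with $M\le2K+2$ runs, and label the path with its states. Each run gives one tile on the path. This tile is determined by its endpoints, its first state, and one repeated decision.

In each grid, put
$$\psi(x,y)=\max_{x'\le x}\{a(x')-Q(x',y)\}.\tag{12}$$
Condition (9) follows from (8), and (10) is immediate. Condition (11) holds because
$$Q(x,y)-Q(x',y)\ \text{is nondecreasing in } y\ \text{for } x'\le x.\tag{13}$$

Call $x$ a *record* in row $y\ge x$ if $x'=x$ attains the maximum in (12). Thus 0 is a record in every row, and the maximum in (12) is attained by the last record at or before $x$.

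By (8), $x$ is a record in row $x$. By (13), once it ceases to be a record, it never becomes one again. Call a run *active* in a row if it contains a record of that row. It follows that the rows in which a run is active form an interval, which starts at the first element of the run.

Let $U$ be an active run in row $y$, with first element $u$. Let $U^-$ be the preceding active run, or $U$ itself if there is none. Let $u^+$ be the first element of the next active run, or $T+1$ if there is none. The sets
$$\{(x,y):u\le x<u^+,\ x\le y\}$$
partition row $y$. On the set belonging to $U$, the last record at or before $x$ lies in $U^-\cup U$. Hence, on this set,
$$\psi(x,y)=\max\{a(x')-Q(x',y):x'\in U^-\cup U,\ x'\le x\}.\tag{14}$$

Cut the interval of rows in which $U$ is active wherever its preceding or its next active run changes. Each resulting interval $[y_1,y_2]$ gives a tile with vertex set
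$$\{(x,y):u\le x<u^+,\ x\le y,\ y_1\le y\le y_2\}.$$
Since $u\le y_1$, this set is connected through column $u$.

Each run becomes active once and inactive at most once. Each such event changes the active neighbors of at most two other runs. There are therefore at most $4M$ cuts, and at most $5M$ tiles, in each grid. Including the path, we have at most $11M$ tiles.

On a run, $a$ is affine with slope 0 or 1. By (14), a grid tile and its labels are determined by its family, by $u^+$, $y_1$, and $y_2$, and by the endpoints, first value of $a$, and slope of each of $U^-$ and $U$. These are a constant number of integers between 0 and $T+1$. We obtain $\mathcal T$ by listing all tiles with such a description, together with all path tiles. □

### 3.3. Searching for the Certificate

We use the separator theorem of Lipton and Tarjan (1979). Every planar graph on $q$ vertices has a set of at most $\sqrt{8q}$ vertices whose removal leaves components of at most $2q/3$ vertices each.

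**THEOREM 4.** *For two families of unit jobs with arbitrary setup times, $L_K^*$ and a schedule attaining it can be computed in $n^{O(\sqrt K)}$ time.*

**PROOF.** Let $C$ be a nonempty connected set of unlabeled vertices whose neighbors outside $C$ are labeled. The procedure SEARCH$(C,q)$ fails if $q=0$. Otherwise, it tries every collection of at most $\sqrt{8q}$ disjoint tiles from $\mathcal T$ inside $C$, as follows.

1. Assign the labels of these tiles, and check all edges with both ends labeled.
2. Call SEARCH$(C',\lfloor2q/3\rfloor)$ for each component $C'$ of the rest of $C$.

It succeeds if, for some collection, all checks and calls succeed. Labels from unsuccessful trials are erased. On success, every edge meeting $C$ is satisfied.

We claim that the procedure succeeds whenever $C$ can be partitioned into at most $q$ tiles from $\mathcal T$ that satisfy these edges. Contracting the tiles in $G[C]$ gives a planar graph. The procedure tries the tiles that form its separator. Each remaining component is then a union of at most $\lfloor 2q/3\rfloor$ of the other tiles. No edge joins two components, so the labels returned for one do not affect another. The claim follows by induction.

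A call with parameter $q$ takes $n^{O(\sqrt q)}$ time, apart from its $n^{O(\sqrt q)}$ recursive calls. The exponents decrease geometrically along the recursion, so the total time is also $n^{O(\sqrt q)}$.

For each trial value $L$, we run the procedure on all of $G$ with $q=22K+22$. By Lemma 3, it succeeds if $L_K^*\le L$. By Observation 2, success yields a schedule with at most $K$ setups and $L_{\max}\le L$. □

### 3.4. Arbitrary Processing Times

We split the jobs into equal pieces, apply Theorem 4, and reassemble them. The last step uses Theorem 1.7 of Traub, Vargas Koch and Zenklusen (2024):

> Given a flow from one source to terminals with demands in a planar acyclic digraph, one can in polynomial time route each demand along a single path so that the flow on every arc changes, up or down, by at most the largest demand.

The use of such two-sided bounds to control the workload of time intervals is due to Rohwedder; see Morell and Skutella (2022).

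**THEOREM 5.** *For two families with arbitrary processing and setup times, we can compute in $n^{O(\sqrt K)}$ time a bound $lb\le L_K^*$ and a schedule with at most $K$ setups and $L_{\max}\le lb+5p_{\max}$.*

**PROOF.** Round the processing times, setup times, and release dates up to multiples of $\eta=p_{\max}/(3n)$. This leaves $p_{\max}$ unchanged. For any job sequence, it increases each earliest completion time by at most $(2n+1)\eta\le p_{\max}$.

Split the jobs into pieces of length $\eta$, of which there are at most $3n^2$. With $\eta$ as the time unit, Theorem 4 gives an optimal schedule $\sigma$ for the pieces with at most $K$ setups. Let $\Lambda$ be its maximum lateness in the original units. Then $lb=\Lambda-p_{\max}$ satisfies $lb\le L_K^*$.

For each family, number its pieces $1,\dots,P$ in the order of $\sigma$. Form a digraph consisting of a path $v_0\to v_1\to\dots\to v_P$ and a grid with vertices $(x,y)$, $1\le x\le y\le P$. Add the arcs
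$$v_t\to(t,t),\qquad(x,y)\to(x-1,y),\qquad(x,y)\to(x,y+1)$$
whenever their ends exist. This digraph is planar and acyclic.

The source is $v_0$. A job whose first and last pieces are $x$ and $y$ is a terminal at $(x,y)$, with its rounded processing time as demand. We obtain a flow by sending $\eta$ units for each piece $t$ through the arc $v_t\to(t,t)$ to the terminal of its job.

Apply the theorem quoted above. The path for $J_j$ enters the grid at some $(t,t)$, and we call piece $t$ the *host* of $J_j$. The host lies between the first and last pieces of $J_j$. It therefore starts no earlier than the rounded release date of $J_j$ and ends by $d_j+\Lambda$.

The flow into $v_t$ was the total length of the pieces $t,\dots,P$. It is now the total length of the jobs that these pieces host. By taking differences, we see that any set of consecutive pieces of one family hosts at most its own length plus $2p_{\max}$.

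Sequence all jobs in the order of their hosts in $\sigma$, breaking ties arbitrarily, and start each as early as the rounded data allow. Every setup between two consecutive jobs can be matched with a setup of $\sigma$ for the same family between their hosts. The initial setup can be matched with one before the first host. These setups of $\sigma$ are distinct, so we use at most $K$ setups.

Consider any job $J_l$. Suppose first that some job up to and including $J_l$ starts at its rounded release date, and let $J_j$ be the last such job. Then $C_l$ equals this release date plus the processing times from $J_j$ through $J_l$ and the setup times between them.

Let $I$ be the interval of $\sigma$ from the start of the host of $J_j$ to the end of the host of $J_l$. The matched setups lie in $I$. The processing times exceed the processing of $\sigma$ in $I$ by at most $2p_{\max}$ for each family. As $I$ starts no earlier than the release date in question,
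$$C_l\le\max I+4p_{\max}\le d_l+\Lambda+4p_{\max}.$$
If there is no such $J_j$, the same argument applies with $I$ starting at time 0.

Restoring the original data increases no completion time. Hence $L_{\max}\le\Lambda+4p_{\max}=lb+5p_{\max}$. □

By Theorem 3 with $\gamma=5$, the exponent in Theorems 4 and 5 cannot be replaced by $o(\sqrt K)$ unless ETH fails.

## 4. Conclusions

Unless P = NP, setup jobs derived in polynomial time cannot restore the accuracy of the preemptive bound, even for two families. With unit processing and setup times, they cannot even lower the exponent of the $O(\sqrt n)$ error obtained by ignoring the setups. This worst-case statement is compatible with their good performance on random instances.

For two families and at most $K$ setups, an error of $O(p_{\max})$ is attainable in $n^{O(\sqrt K)}$ time, and this exponent is optimal up to a constant factor under ETH. The constant in our exponent is large, and we have not tested the algorithm computationally.

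The hardness results carry over to more families. The algorithm depends on the time axis having two sides, one for each family, and we leave open the best exponent for three or more.

## References

Baptiste, P., "Scheduling Unit Tasks to Minimize the Number of Idle Periods: A Polynomial Time Algorithm for Offline Dynamic Power Management," *Proc. SODA* (2006), 364–367.

Bruno, J. and P. Downey, "Complexity of Task Sequencing with Deadlines, Set-up Times and Changeover Costs," *SIAM J. Computing*, 7 (1978), 393–404.

Carlier, J., "The One-machine Sequencing Problem," *European J. Oper. Res.*, 11 (1982), 42–47.

Cheng, T. C. E., C. T. Ng and J. J. Yuan, "The Single Machine Batching Problem with Family Setup Times to Minimize Maximum Lateness Is Strongly NP-hard," *J. Scheduling*, 6 (2003), 483–490.

Cygan, M., F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh, *Parameterized Algorithms*, Springer, 2015.

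Elffers, J. and M. de Weerdt, "Scheduling with Two Non-unit Job Lengths Is NP-complete," arXiv:1412.3095, 2014.

Gafarov, E. R., A. Dolgui and A. A. Lazarev, "Two-station Single-track Railway Scheduling Problem with Trains of Equal Speed," *Computers & Industrial Engineering*, 85 (2015), 260–267.

Ghosh, J. B. and J. N. D. Gupta, "Batch Scheduling to Minimize Maximum Lateness," *Oper. Res. Letters*, 21 (1997), 77–80.

Horn, W. A., "Some Simple Scheduling Algorithms," *Naval Res. Logistics Quarterly*, 21 (1974), 177–185.

Lenstra, J. K., A. H. G. Rinnooy Kan and P. Brucker, "Complexity of Machine Scheduling Problems," *Annals of Discrete Math.*, 1 (1977), 343–362.

Lipton, R. J. and R. E. Tarjan, "A Separator Theorem for Planar Graphs," *SIAM J. Applied Math.*, 36 (1979), 177–189.

Marx, D. and M. Pilipczuk, "Optimal Parameterized Algorithms for Planar Facility Location Problems Using Voronoi Diagrams," *ACM Trans. Algorithms*, 18 (2022).

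Marx, D. and A. Sidiropoulos, "The Limited Blessing of Low Dimensionality: When $1-1/d$ Is the Best Possible Exponent for $d$-dimensional Geometric Problems," *Proc. SoCG* (2014), 67–76.

Monma, C. L. and C. N. Potts, "On the Complexity of Scheduling with Batch Setup Times," *Oper. Res.*, 37 (1989), 798–804.

Morell, S. and M. Skutella, "Single Source Unsplittable Flows with Arc-wise Lower and Upper Bounds," *Math. Programming*, 192 (2022), 477–496.

Schutten, J. M. J., S. L. van de Velde and W. H. M. Zijm, "Single-machine Scheduling with Release Dates, Due Dates and Family Setup Times," *Management Sci.*, 42 (1996), 1165–1174.

Traub, V., L. Vargas Koch and R. Zenklusen, "Single-source Unsplittable Flows in Planar Graphs," *Proc. SODA* (2024); arXiv:2308.02651.
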